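# A Sharp Bound on Synergy and a Universal Scaling Law for Groups with Slow, Independent Gaussian or Stable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who pool signals about their environment can grow their resources faster than the sum of their individual rates. When signals are redrawn in every round, this factor is unbounded, and individual performance may say nothing about the value of a group. Here we solve the opposite regime, in which signals change slowly and past events are public. We consider a fixed number of independent Gaussian or stable moving-average signals with common tail and smoothness exponents. The environment is any law on finitely many events whose log-probabilities have bounded, continuous gradients. We derive the leading-order growth rate of every group. It lies between one and $\nu$ times the sum of the members' individual rates, where the sharp constant $\nu$ is determined by the signals alone and equals 2 for Ornstein–Uhlenbeck signals. If no signal dominates, a random fraction $x$ of the signals earns on average the share $1-(1-x)^{1/\nu}$ of the maximal growth rate. For binary events, the distribution of synergy across interaction orders is then universal as well.

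## I. Introduction

Information about a fluctuating environment can be converted into growth. An agent who reinvests at fair odds grows at a rate equal to the mutual information between its signal and the outcome [1]. Kemp, Kline and Bettencourt [2] built a theory of cooperation on this identity. A group that pools independent signals earns the sum of its members' rates plus their information synergy [3], and so should seek the most synergistic members.

This principle leaves open how large the benefit is and how it depends on group size. In the memoryless setting of Ref. [2], the answers depend on the environment. For an XOR gate, every incomplete group earns nothing. For the random logic circuits studied there, each missing signal roughly halves the growth rate, and the authors conclude that choosing partners requires knowledge of interactions of all orders. Independence forces some synergy about a binary event [4], but it does not bound the ratio of collective to individual growth.

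Many natural signals, however, persist over many decisions. Past events then carry information about the signals that a group lacks, and growth becomes an information rate between trajectories [5]. Such rates are classical for linear Gaussian systems [6]. For nonlinear systems they are generally simulated or approximated [7]. The closest rigorous results that we know concern finite Markov chains with rare transitions whose states can be identified from the observations [8, 9]. Fisher information governs the related problem of learning a fixed parameter [10], and it appears in field-theoretic calculations for smooth unknown functions [11].

Here we determine the growth of all groups in the slow limit, for nonlinear environments in which the hidden signals need not be identifiable. The signals may be rough or smooth, Markovian or not, and may have infinite variance. We find that the ratio of collective to individual growth has a sharp maximum, and that large populations with no dominant signal approach it. They also obey a single scaling law, whether the environment adds its inputs or takes their parity. All proofs are in the Appendix.

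## II. Theory of Collective Growth with Persistent Signals

### A. Signals, events and growth

Fix $0<\alpha\le2$ and $a>-1/2$. Let $L_1,\dots,L_l$ be independent symmetric $\alpha$-stable Lévy processes on $\mathbb R$. We normalize them so that $\int f\,dL_j$ has characteristic function $\exp(-\frac12|z|^\alpha\int|f|^\alpha)$, which gives standard Brownian motion for $\alpha=2$. Agent $j$ follows the stationary process

$$X_j(\tau)=\int_{-\infty}^{\tau}(\tau-v)^a f_j(\tau-v)\,dL_j(v).\tag{1}$$

Each $f_j$ is smooth on $[0,\infty)$ and decays faster than any power, as do its derivatives. We fix the unit of each signal by requiring $f_j(0)=1$.

Taking $f_j$ exponential and $\alpha=2$ gives the Matérn processes, including the Ornstein–Uhlenbeck process at $a=0$. Taking $\alpha<2$ and $a=0$ gives damped Lévy flights.

A round lasts a time $\varepsilon$. The signal $S_j(t)$ in round $t$ is the average of $X_j$ over $[\varepsilon(t-1),\varepsilon t]$. Given all signals, the events $E_t$ are independent, with laws $P(e|\boldsymbol S(t))$ on $d$ outcomes.

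**Assumption.** The environment $P(e|\boldsymbol s)$ is positive and not constant in $\boldsymbol s\in\mathbb R^l$. Each $\log P(e|\cdot)$ is continuously differentiable, with gradient of norm at most $M$.

Agents know these laws. Past events are public, and the odds are fair given that history. A group $A\subseteq\{1,\dots,l\}$ invests optimally by allocating resources in proportion to the probability of each event, given past events and its signals so far. Its expected growth per round is [1, 5]

$$\gamma_A=\lim_{n\to\infty}\frac1n\sum_{t=1}^n I(E_t;S_A^t|E^{t-1})=\lim_{n\to\infty}\frac1n I(S_A^n;E^n),\tag{2}$$

where superscripts denote histories and logarithms are natural. The two expressions agree because, given $S_A^t$, the later signals of $A$ are independent of $E^t$. The limit exists because $H(E^n)$ and $H(E^n|S_A^n)$ are subadditive. Under the fixed odds of Ref. [2], $\gamma_A$ is the group's advantage over an agent who sees only past events.

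The slow limit is $\varepsilon\to0$ with everything else fixed. It is governed by

$$\nu=1+\alpha\left(a+\tfrac12\right),\qquad \delta=\varepsilon^{\,1-\alpha/(2\nu)}.\tag{3}$$

All four theorems below refer to this setting.

### B. The growth rate of an arbitrary group

Define the Fisher matrix and the signal weights

$$J(\boldsymbol s)=\sum_eP(e|\boldsymbol s)\,\nabla\log P(e|\boldsymbol s)\,\nabla\log P(e|\boldsymbol s)^{\top},\qquad q_j=J_{jj}^{\alpha/2}.$$

Expectations of functions of $J$ are taken at $\boldsymbol s=\boldsymbol X(0)$. We write $B$ for the complement of $A$, and $J_B$ for the principal submatrix on $B$.

We also need a reference problem. Let $R_j(u)=\int_0^u(u-v)^a\,dL_j(v)$, and let $W$ be an independent standard vector Brownian motion. For a fixed positive semidefinite matrix $J$, let $I_T(J)$ be the mutual information between $R$ and the observation

$$dY=J^{1/2}R\,du+dW,\qquad 0\le u\le T.\tag{4}$$

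Its rate is $\Phi(J)=\lim_{T\to\infty}I_T(J)/T$.

**Theorem 1 (growth rates).** *The limit $\Phi$ exists and is finite. For every group $A$,*

$$\Gamma_A:=\lim_{\varepsilon\to0}\frac{\gamma_A}{\delta}=\mathbb E\big[\Phi(J)-\Phi(J_B)\big].\tag{5}$$

*There is a constant $\kappa=\kappa(\alpha,a)>0$ such that*

$$\Phi(J_B)=\kappa\operatorname{tr}\big(J_B^{1/\nu}\big)\ \text{ if }\alpha=2,\qquad \Phi(J_B)=\kappa\Big(\sum_{j\in B}q_j\Big)^{1/\nu}\ \text{ if }d=2.\tag{6}$$

For Ornstein–Uhlenbeck signals this reads

$$\gamma_A=\tfrac12\sqrt\varepsilon\;\mathbb E\big[\operatorname{tr}\sqrt J-\operatorname{tr}\sqrt{J_B}\big]+o(\sqrt\varepsilon).$$

The reason is that the slow course of the hidden signals carries very little information per round. Revealing it would not change the leading order of growth. Once it is revealed, only small recent changes remain unknown, and these act linearly on the event probabilities.

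### C. The maximum of synergy

We write $\Gamma_j$ for a single agent and $\Gamma$ for the complete group.

**Theorem 2 (sharp bound on synergy).** *We have $\Gamma_j>0$ whenever the environment depends on $s_j$. Every group satisfies*

$$\sum_{j\in A}\Gamma_j\ \le\ \Gamma_A\ \le\ \nu\sum_{j\in A}\Gamma_j.\tag{7}$$

*For each $\alpha$ and $a$, no constant smaller than $\nu$ works for all $l$ and all environments.*

Pure synergy is therefore impossible in this regime. Every relevant signal, used alone, gives growth of the same order in $\varepsilon$ as the complete group.

The theorem also simplifies group formation under a size constraint. Let $A^*$ consist of the $k$ agents with the largest individual rates. For any group $A$ of size $k$,

$$\Gamma_{A^*}\ge\sum_{j\in A^*}\Gamma_j\ge\sum_{j\in A}\Gamma_j\ge\Gamma_A/\nu.$$

Recruiting on individual performance secures at least $1/\nu$ of the optimum, without measuring any interaction.

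### D. Scaling with group size

We measure how much a single signal dominates by

$$\rho=\frac{\mathbb E\big[(\max_jq_j/q)\,q^{1/\nu}\big]}{\mathbb E\big[q^{1/\nu}\big]},\qquad q=\sum_jq_j,$$

where states with $q=0$ contribute zero. For $l$ equally weighted signals, $\rho=1/l$.

**Theorem 3 (universal scaling).** *Let $A$ contain each signal independently with probability $x$. Then*

$$0\ \le\ \frac{\mathbb E_A\Gamma_A}{\Gamma}-\Big[1-(1-x)^{1/\nu}\Big]\ \le\ \omega(\rho).\tag{8}$$

*The function $\omega$ depends only on $\alpha$, $a$ and $d$, and $\omega(\rho)\to0$ as $\rho\to0$. Moreover, $\Gamma/\sum_j\Gamma_j\to\nu$ along any sequence of environments with fixed $\alpha,a,d$ and $\rho\to0$.*

We can also resolve this growth by order of interaction, as in the expansion used in Ref. [2]. Define interaction terms $m_D$ by Möbius inversion of

$$\Gamma_A=\sum_{\emptyset\ne D\subseteq A}m_D.$$

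For $|D|\ge2$, positive terms represent synergy and negative terms represent redundancy.

**Theorem 4 (universal spectrum).** *For binary events, every $m_D$ is nonnegative. Along any sequence of binary environments with fixed $\alpha,a$ and $\rho\to0$, and for each $n\ge1$,*

$$\frac1\Gamma\sum_{|D|=n}m_D\ \longrightarrow\ (-1)^{n-1}\binom{1/\nu}{n}.\tag{9}$$

The limit is the Sibuya distribution [12]. For Ornstein–Uhlenbeck signals, individuals account for $1/2$ of the growth, pairs for $1/8$, triples for $1/16$ and quadruples for $5/128$.

## III. Synergy in Slow Logic Circuits

### A. A continuous XOR gate

For $0<b<1$, consider the binary environment

$$P(1|\boldsymbol s)=\tfrac12\big[1-b\cos(s_1+\dots+s_l)\big].\tag{10}$$

On inputs in $\{0,\pi\}^l$, this is a noisy XOR gate. Let the signals be identically distributed, and put $c=\mathbb E\cos X_j(0)\in(0,1)$.

Suppose first that the signals are redrawn from the law of $\boldsymbol X(0)$ in every round. Each missing signal then multiplies the predictable bias by $c$. A group of size $k$ earns at most $b^2c^{2(l-k)}$, an exponential decay of the kind found in Ref. [2].

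In the slow limit, we instead apply Eq. (6). All weights $q_j$ are equal, so

$$\frac{\Gamma_A}{\Gamma}=1-\Big(1-\frac kl\Big)^{1/\nu}.\tag{11}$$

The additive environment $P(1|\boldsymbol s)=1/(1+e^{-\sum_js_j})$ also has equal weights, and so has exactly the same curve. Setting $k=1$ gives $\Gamma/\sum_j\Gamma_j\to\nu$ as $l\to\infty$. This proves the sharpness claimed in Theorem 2.

### B. Switching signals

The binary signals of Ref. [2] lie outside Eq. (1), but an existing theorem gives a comparison. Peres and Quas [9] consider an irreducible finite Markov chain with transition matrix $I+\varepsilon\Lambda$, observed through a memoryless channel with distinct rows. They show that the entropy rate of the chain given its observations is $O(\varepsilon)$.

Suppose that at most one binary signal flips per round, each with probability $\varepsilon$. Suppose also that the values $P(1|\boldsymbol s)$ are distinct, as they almost surely are in the random circuits of Ref. [2]. The entropy rate of $S_A$ is $|A|\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, and their theorem shows that $\gamma_A$ has the same expansion. Growth is thus additive to leading order. This matches the value $\nu\to1$ that Eq. (3) gives as $\alpha\to0$.

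## IV. Discussion

We have shown that, for slow signals of the form (1), the largest possible synergy and its scaling in large populations are fixed by the dynamics of the signals. This has three consequences for the theory of cooperation.

First, the benefit of cooperation can be predicted with little knowledge of the environment. The exponent $\nu$ is determined by the tails and smoothness of the signals. When no signal dominates, it fixes the whole normalized growth curve.

Second, synergistic groups can be assembled gradually. Every relevant signal has value on its own, and individual performance identifies a group within a constant factor of the best one.

Third, large groups remain valuable. The curve in Eq. (8) is convex and becomes infinitely steep at $x=1$. Smoother signals and lighter tails increase $\nu$ and shift more of the benefit to nearly complete groups.

Our results take $\varepsilon\to0$ before the number of signals grows, and we have not estimated how small $\varepsilon$ must be for a given environment. We also do not treat correlated signals, unequal exponents, discontinuous environments, or the time needed to learn $P(e|\boldsymbol s)$.

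## V. Appendix

### A. Rescaling and standard tools

Put $\beta=1/\nu$, $w=\nu/\alpha=a+\frac12+\frac1\alpha$, and $\theta=\varepsilon/\delta$. Then $\theta\to0$ and $\theta^{w-1/2}=\sqrt\delta$. By self-similarity of $L_j$, we may write $X_j(\theta u)=\sqrt\delta\,Z_j(u)$, where

$$Z_j(u)=\int k_j(u-v)\,dL_j(v),\qquad k_j(u)=u^af_j(\theta u)\,1_{u>0}.$$

For every $r\ge0$ we have $|k_j^{(r)}(u)|\le C_ru^{a-r}$, uniformly in $\theta$. The signals become

$$S_j(t)=\langle Z_j,\chi_t\rangle,\qquad \chi_t=\delta^{-1/2}1_{[\delta(t-1),\delta t)},$$

and the functions $\chi_t$ are orthonormal. In Secs. A–E, constants $C$ do not depend on $\varepsilon$, $T$ or $n$.

We use three standard facts.

1. If $g_v$ takes values in a separable Hilbert space and $\int\|g_v\|^\alpha dv<\infty$, then $\int g_v\,dL(v)$ exists and commutes with bounded linear functionals. It tends to zero in probability when $\int\|g_v\|^\alpha dv$ does [13]. Since $a>-1/2$, our processes are therefore locally square integrable. For scalar $g$, we call $(\int|g|^\alpha)^{1/\alpha}$ the *scale* of the integral.
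2. Relative entropy, and hence mutual information, is lower semicontinuous under weak convergence on Polish spaces [14].
3. For each $r$, there is an orthonormal basis of $L^2(\mathbb R)$ made of compactly supported wavelets with $r$ vanishing moments, together with scaling functions at any chosen coarsest dyadic length [15]. Basis functions at length $h$ are spaced by $h$, are bounded by $Ch^{-1/2}$, and are supported in intervals of length $Ch$.

The log-likelihood ratio between $P(\cdot|\boldsymbol s)$ and $P(\cdot|\boldsymbol s')$ is at most $M|\boldsymbol s-\boldsymbol s'|$ in absolute value. Hoeffding's lemma gives

$$D_{KL}\big[P(\cdot|\boldsymbol s)\,\|\,P(\cdot|\boldsymbol s')\big]\le K|\boldsymbol s-\boldsymbol s'|^2,\qquad K=M^2/2.\tag{12}$$

Suppose events are drawn from $P(\cdot|c_t+\langle V,\chi_t\rangle)$, with known points $c_t$ and a random function $V$. Let $Q$ be a discrete function of $V$, and let $\hat V$ be a function of $Q$. Mutual information is at most the mean divergence to any reference law. Equation (12) and Bessel's inequality therefore give

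$$I(V;E)\le H(Q)+I(V;E|Q)\le H(Q)+K\,\mathbb E\|V-\hat V\|^2.\tag{13}$$

The same bound holds for the channel (4), with $K=\|J\|/2$.

### B. The cost of describing the past

Divide time into blocks $[iT,(i+1)T)$ with $T\ge1$. Write $Z_B=O+N$, where the new part $N(u)$ is driven by increments in the block containing $u$, and the old part $O(u)$ by earlier increments. Let $V$ equal $N$ on $[0,T)$ and zero elsewhere.

A *description* of a process is a discrete variable $Q$ together with an approximation computed from $Q$. Its *cost* is $H(Q)$ plus the mean squared $L^2$ error. Coding by wavelet coefficients and by self-similar blocks is familiar from functional quantization [16].

**Lemma 1.**

(a) *If $0<\theta<1/T$, then $O$ on $[0,nT]$ has a description of cost at most $Cn\sqrt T+C'$, where $Q$ is a function of $L_B$ and $C'$ does not depend on $n$.*

(b) *If $0\le\theta\le1$, then $V$ has a description of cost at most $CT$, where $Q$ is a function of $V$. For bounded $T$,*

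$$\mathbb P(F)\big[H(Q|F)+\mathbb E(\|V-\hat V\|^2\,|\,F)\big]\to0\quad\text{as }\mathbb P(F)\to0,$$

*uniformly in $\theta$, $T$ and the event $F$.*

*Proof.* We treat each coordinate separately and round its wavelet coefficients to the nearest integers. Entropy is subadditive and the basis is orthonormal. The total cost is thus at most the sum of the costs of the coefficients, however they depend on one another.

**One coefficient.** Rounding a stable variable $\xi$ of scale $\sigma$ to an integer $U$ costs at most

$$C_p\,\sigma^p\qquad\text{for every }0<p<\alpha.\tag{14}$$

Indeed, the squared error is at most $|\xi|^p$. Choose $p<p'<\alpha$ and put $\pi=\mathbb P(U\ne0)$. Markov's inequality gives $\pi\le C\sigma^{p'}$, so the binary entropy $h_2(\pi)$ is at most $C\pi^{p/p'}\le C\sigma^p$. Comparison with the law proportional to $u^{-2}$ on the nonzero integers gives $\pi H(U|U\ne0)\le C\,\mathbb E|U|^p$. Since $|U|\le2|\xi|$, this proves Eq. (14).

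We will use $p_0=1/(2w)$ and some $p_1\in(1/w,\alpha)$. Both are admissible because $\alpha w=\nu>1$. Fix an integer $r>3w$.

**Scales of the coefficients.** For (a), choose the coarsest length in $[1/\theta,2/\theta)$. Let $\psi$ be a basis function at length $h$, and let $D$ be the distance from $v$ to its supporting interval. Then

$$|\langle k_j(\cdot-v),\psi\rangle|\le Ch^{a+1/2}(1+D/h)^{a-r}.\tag{15}$$

For $D<h$, this follows by integrating $u^a$. For $D\ge h$, it follows from Taylor's theorem and the vanishing moments. For scaling functions, it follows instead from $\theta h\ge1$ and the decay of $f_j$. Hence $\langle Z_j,\psi\rangle$ has scale at most $Ch^w$.

The integrand defining $\langle N_j,\psi\rangle$ vanishes for $D>T$. It is otherwise at most $Ch^{a+1/2}(1+D/h)^a$ in absolute value. Integrating its $\alpha$th power, and using $O=Z_B-N$, shows that all coefficients of $N$ and $O$ have scale

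$$\sigma\le Ch^{1/2}\max(h,T)^{w-1/2}.\tag{16}$$

Call a wavelet *interior* if its supporting interval lies in one block. Number the interior wavelets at each length by $k=0,1,\dots$ from the left end of the block. For $O$, only increments before the block contribute, so Eq. (15) gives

$$\sigma\le Ch^w(1+k)^{w-1/2-r}.\tag{17}$$

**Summation for (a).** Use all basis functions whose supports meet $[0,nT]$, and apply Eq. (14) with $p_0$. The costs per block are bounded by constant multiples of the following sums over dyadic $h$.

- Interior wavelets contribute $\sum_{h\le T}h^{1/2}\sum_k(1+k)^{(w-1/2-r)p_0}$.
- There are boundedly many other functions per block at each length $h\le T$. They contribute $\sum_{h\le T}(h^{1/2}T^{w-1/2})^{p_0}$.
- Lengths $h>T$ contribute $\sum_{h>T}(T/h)h^{1/2}$.

Each sum is $O(\sqrt T)$. The additional functions at the two ends of $[0,nT]$ have total cost bounded independently of $n$.

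**Summation for (b).** Choose the coarsest length in $(T/2,T]$. The proof of Eq. (16) for $N$ also applies to $V$, so the scaling functions and noninterior wavelets cost $O(\sqrt T)$. At each length there are $O(T/h)$ interior wavelets, with scales at most $Ch^w$ by Eq. (15). They cost at most

$$C\sum_{h\le1}\frac Th\,h^{wp_1}+C\sum_{1<h\le T}\frac Th\,h^{1/2}\le CT.$$

For bounded $T$, the cost of all lengths below $h_1$ tends to zero uniformly as $h_1\to0$. Conditioning on $F$ and multiplying by $\mathbb P(F)$ cannot increase that cost. Boundedly many coefficients remain, with bounded scales. Each has error at most $1/2$, and

$$\mathbb P(F)H(U|F)\le\mathbb E\big[(C+2\log(1+|U|))1_F\big]\le C\sqrt{\mathbb P(F)}.$$

This proves the last assertion. ∎

### C. Reduction to one block

Define the information that the group lacks by

$$\mathcal I_B=\lim_{n\to\infty}\frac1nI(S_B^n;E^n|S_A^n).$$

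The chain rule gives $\gamma_A=\mathcal I_{\{1,\dots,l\}}-\mathcal I_B$. By independence of the signals, conditioning on $S_A^n$ may be replaced by conditioning on all of $L_A$.

Let $T=m\delta$ with $m$ an integer. For block $i$, let $\mathcal E_i$ denote its $m$ events, $\mathcal N_i$ the increments of $L_B$ within it, and $\mathcal P_i$ all earlier increments of $L_B$. Put

$$\iota_\varepsilon=I(\mathcal N_0;\mathcal E_0|\mathcal P_0,L_A).$$

**Lemma 2.** *If $1\le T<1/\theta$, then $\iota_\varepsilon/T\le\mathcal I_B/\delta\le(\iota_\varepsilon+C\sqrt T)/T$.*

*Proof.* We condition on $L_A$ throughout. By stationarity, the information in $n$ blocks is $n\iota_\varepsilon+\Delta$, where

$$\Delta=H(\mathcal E_0,\dots,\mathcal E_{n-1})-\sum_iH(\mathcal E_i|\mathcal P_i).$$

Given $\mathcal P_i$, the events $\mathcal E_i$ are independent of earlier events. The chain rule therefore gives $\Delta\ge0$.

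For the upper bound, take $Q$ and $\hat O$ from Lemma 1(a). The joint entropy is at most $H(Q)+\sum_iH(\mathcal E_i|Q)$, and $H(\mathcal E_i|\mathcal P_i)\ge H(\mathcal E_i|\mathcal P_i,Q)$. Hence

$$\Delta\le H(Q)+\sum_iI(\mathcal P_i;\mathcal E_i|Q)\le H(Q)+\sum_i\big[I(\mathcal P_i;\mathcal N_i|Q)+I(\mathcal P_i;\mathcal E_i|\mathcal N_i,Q)\big].$$

Since $\mathcal N_i$ is independent of $\mathcal P_i$, the first term in brackets is at most $I(\mathcal N_i;Q|\mathcal P_i)$. These terms sum to at most $H(Q)$.

For the second term, use as reference the law of the events with $O$ replaced by $\hat O$. This law is determined by $\mathcal N_i$ and $Q$. By Eq. (12), these terms sum to at most $K\,\mathbb E\|O-\hat O\|^2$.

Lemma 1(a) now gives $\limsup_n\Delta/n\le C\sqrt T$. ∎

### D. Information within one block

The next argument is a form of local asymptotic normality [17]. Fix $T$ and let $m=\lfloor T/\delta\rfloor$. We regard $\mathbb R^B$ as a subspace of $\mathbb R^l$.

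**Lemma 3.** *Let $V_\varepsilon\to V_0$ in law in $L^2([0,T];\mathbb R^B)$. Let deterministic points $c_t$, which may depend on $\varepsilon$, satisfy*

$$\frac1m\sum_{t\le m}\min(1,|c_t-\boldsymbol s|)\to0.\tag{18}$$

*Given $V_\varepsilon$, draw $E_1,\dots,E_m$ independently from $P(\cdot|c_t+\langle V_\varepsilon,\chi_t\rangle)$. Let $\mathcal C(V_0)$ be the information in channel (4) with input $V_0$ and matrix $J_B(\boldsymbol s)$. Then $\liminf I(V_\varepsilon;E)\ge\mathcal C(V_0)$. If the norms $\|V_\varepsilon\|$ are uniformly bounded, then $I(V_\varepsilon;E)\to\mathcal C(V_0)$.*

*Proof.* Write $J=J_B(\boldsymbol s)$. Choose an orthonormal basis $(\phi_k)$ of $L^2[0,T]$, and define

$$\Xi_k=\sum_t\langle\phi_k,\chi_t\rangle\,\nabla_B\log P(E_t|c_t),\qquad k\le n.$$

First take deterministic inputs $v_\varepsilon\to v$, and put $x_t=\langle v_\varepsilon,\chi_t\rangle$. Then $\sum_tx_t\chi_t\to v$ in $L^2$ and $\max_t|x_t|\to0$. The same holds for the coefficients of each $\phi_k$.

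The score $\nabla_B\log P(E_t|c_t)$ is bounded by $M$. Its mean is $J_tx_t$, where

$$J_t=\int_0^1\sum_e\nabla_B\log P(e|c_t)\,\nabla_BP(e|c_t+zx_t)^\top dz.$$

Viewed as step functions of time, both $J_t$ and the covariance of the score are bounded and converge in measure to $J$. This follows from Eq. (18) and continuity at $\boldsymbol s$. The Lindeberg theorem gives

$$(\Xi_k)_{k\le n}\Rightarrow\big(J\langle v,\phi_k\rangle+J^{1/2}\zeta_k\big)_{k\le n},\tag{19}$$

with independent standard normal vectors $\zeta_k$.

Let $\mathsf P_v$ be the law of the events for input $v$. As $(c,x)\to(\boldsymbol s,0)$,

$$D_{KL}[P(\cdot|c+x)\|P(\cdot|c)]=\tfrac12x^\top Jx+o(|x|^2).$$

Together with Eq. (12) and the uniform integrability of $|\sum_tx_t\chi_t|^2$, this yields

$$D_{KL}[\mathsf P_{v_\varepsilon}\|\mathsf P_0]\to\tfrac12\|J^{1/2}v\|^2.\tag{20}$$

For random inputs, Skorokhod's representation and Eq. (19) give joint convergence in law of $(V_\varepsilon,\Xi)$. The limit is equivalent to observing the first $n$ coordinates of channel (4). Denote its information by $\mathcal C_n$, so that $\mathcal C_n\uparrow\mathcal C(V_0)$. Data processing and lower semicontinuity give $\liminf I(V_\varepsilon;E)\ge\mathcal C_n$, which proves the first claim.

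For bounded inputs, use the identity

$$I(V_\varepsilon;E)=\mathbb E\,D_{KL}[\mathsf P_{V_\varepsilon}\|\mathsf P_0]-D_{KL}[\mathbb E\,\mathsf P_{V_\varepsilon}\|\mathsf P_0].$$

The first term tends to $\frac12\mathbb E\|J^{1/2}V_0\|^2$ by Eq. (20) and bounded convergence. To the second, apply data processing through $\Xi$ and lower semicontinuity. By the same identity for the limiting channel, its lower limit is at least

$$\tfrac12\sum_{k\le n}\mathbb E|J^{1/2}\langle V_0,\phi_k\rangle|^2-\mathcal C_n.$$

Subtracting and letting $n\to\infty$ gives $\limsup I(V_\varepsilon;E)\le\mathcal C(V_0)$. ∎

### E. Proof of Theorem 1

**The reference rate.** Conditioning on the increments before time $T$ shows that the observations after $T$ add at least as much information as a fresh copy of problem (4). Thus $I_{T+T'}\ge I_T+I_{T'}$. Lemma 1(b) with $\theta=0$ and Eq. (13) give $I_T(J)\le C(1+\|J\|)T$ for $T\ge1$. Hence $\Phi(J)=\sup_TI_T(J)/T$ exists and is finite, and the scalar rate $\kappa=\Phi(1)$ is positive.

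**The block limit.** Fix $T\ge2$, and use blocks of length $T_\varepsilon=\delta\lfloor T/\delta\rfloor$. Let $V_\varepsilon$ be the new part in the first block. By fact 1, it converges in probability in $L^2[0,T]$ to $V_0=R_B$.

We claim that, for any points satisfying Eq. (18),

$$I(V_\varepsilon;E)\to I_T(J_B(\boldsymbol s)).\tag{21}$$

The lower bound is in Lemma 3. For the upper bound, let $F=\{\|V_\varepsilon\|>z\}$ and $\pi=\mathbb P(F)$, where $z$ is large and is not an atom of $\|V_0\|$. Then

$$I(V_\varepsilon;E)\le h_2(\pi)+(1-\pi)I(V_\varepsilon;E|F^c)+\pi I(V_\varepsilon;E|F).$$

The bounded case of Lemma 3 applies to the middle term. Its limit is at most $\mathcal C(V_0)$, because mutual information is nonnegative and concave in the input law. The other two terms vanish as $\varepsilon\to0$ and then $z\to\infty$, by Eq. (13) and Lemma 1(b). This proves Eq. (21).

**Averaging over the past.** Given $\mathcal P_0$ and $L_A$, the points $c_t=\boldsymbol S(t)-\langle V_\varepsilon,\chi_t\rangle$ are known, and $V_\varepsilon$ keeps its unconditional law.

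In the original time units, the block has length $\theta T_\varepsilon\to0$. The integrand of $S_j(t)-X_j(0)$ therefore tends to zero in $L^2$, uniformly over the block, by continuity of translations. Its tails decay rapidly and $\alpha\le2$, so it also tends to zero in $L^\alpha$. In addition, $\max_t|\langle V_\varepsilon,\chi_t\rangle|\to0$ in probability. Thus Eq. (18) holds in probability with $\boldsymbol s=\boldsymbol X(0)$.

The law of $\boldsymbol X(0)$ does not depend on $\varepsilon$, so we can couple these variables to be the same. We then apply Eq. (21) along almost surely convergent subsequences. The informations are bounded by $CT$, and so

$$\iota_\varepsilon\to\mathbb E\,I_T(J_B).$$

By Lemma 2, all limit points of $\mathcal I_B/\delta$ lie within $C/\sqrt T$ of $\mathbb E\,I_T(J_B)/T$. Letting $T\to\infty$ gives $\mathcal I_B/\delta\to\mathbb E\,\Phi(J_B)$. This proves Eq. (5).

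**Explicit forms.** For a matrix $G$, write $\Phi[G]=\Phi(G^\top G)$. This is the information rate of $dY=GR\,du+dW$. Rescaling time by $\lambda$ multiplies the signal amplitude relative to the noise by $\lambda^w$. Therefore

$$\Phi[cG]=c^{1/w}\Phi[G],\qquad c>0.\tag{22}$$

If $\alpha=2$, the law of $R$ is rotation invariant. Diagonalizing $J_B$ gives independent scalar channels, whose rates sum to $\kappa\operatorname{tr}(J_B^{1/\nu})$.

If $d=2$, then $J=gg^\top$ for a vector $g$. The process $\sum_{j\in B}g_jR_j$ has the law of $(\sum_{j\in B}q_j)^{1/\alpha}R_1$, and Eq. (22) gives the second formula in Eq. (6).

For $\alpha=2$ and $a=0$, the Brownian covariance eigenvalues $T^2/[\pi^2(k-\frac12)^2]$ give $I_T(1)=\frac12\log\cosh T$. Hence $\kappa=\frac12$ in that case. ∎

### F. Proof of Theorem 2

Fix $\boldsymbol s$. Write $J=G^\top G$ with $G_{ej}=\sqrt{P(e|\boldsymbol s)}\,\partial_j\log P(e|\boldsymbol s)$, and let $g_j\in\mathbb R^d$ be the columns of $G$. For $y\in[0,\infty)^l$, define

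$$\varphi(y)=\Phi\big[(y_1^{1/\alpha}g_1,\dots,y_l^{1/\alpha}g_l)\big].$$

Then $\varphi(\mathbf 1_B)=\Phi(J_B)$, and Eq. (22) becomes

$$\varphi(\lambda y)=\lambda^\beta\varphi(y).\tag{23}$$

Let $U^y=\sum_jy_j^{1/\alpha}g_jR_j$. By stability, the sum of independent copies of $U^y$ and $U^z$ has the law of $U^{y+z}$. By the chain rule, $\varphi(y+z)-\varphi(y)$ is the rate of information about $U^z$ in the noisy observation of this sum. It is nonnegative, and adding a further independent process can only reduce it. Hence

$$0\le\varphi(y'+z)-\varphi(y')\le\varphi(y+z)-\varphi(y)\qquad(y'\ge y,\ z\ge0).\tag{24}$$

This is the usual submodularity argument for sums of independent variables [18]. In each coordinate, $\varphi$ is monotone and midpoint concave, and therefore concave.

Put $\Delta_j=\varphi(\mathbf 1)-\varphi(\mathbf 1-\mathbf e_j)$, so that $\Gamma_j=\mathbb E\Delta_j$. Adding the coordinates of $A$ to $\mathbf 1_B$ one at a time, Eq. (24) gives

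$$\varphi(\mathbf 1)-\varphi(\mathbf 1_B)\ge\sum_{j\in A}\Delta_j.$$

For the opposite bound, let $t>0$. Equation (24) and concavity give

$$\begin{aligned}
\varphi((1+t)\mathbf 1)-\varphi(\mathbf 1)&\le\big[\varphi(\mathbf 1+t\mathbf 1_B)-\varphi(\mathbf 1)\big]+\sum_{j\in A}\big[\varphi(\mathbf 1+t\mathbf e_j)-\varphi(\mathbf 1)\big]\\
&\le\varphi((1+t)\mathbf 1_B)-\varphi(\mathbf 1_B)+t\sum_{j\in A}\Delta_j.
\end{aligned}$$

Apply Eq. (23), divide by $t$ and let $t\to0$. The result is

$$\beta\big[\varphi(\mathbf 1)-\varphi(\mathbf 1_B)\big]\le\sum_{j\in A}\Delta_j.$$

Averaging both inequalities over $\boldsymbol s$ proves Eq. (7).

Finally, suppose that $g_j\ne0$ but $\Delta_j=0$. The nondecreasing concave function $t\mapsto\varphi(\mathbf 1-\mathbf e_j+t\mathbf e_j)$ would then be constant. Yet it is at least $\varphi(t\mathbf e_j)=\kappa(tq_j)^\beta$, which is unbounded. So $g_j\ne0$ implies $\Delta_j>0$. If the environment depends on $s_j$, then $g_j\neq0$ on a nonempty open set. Since $\boldsymbol X(0)$ has full support, $\Gamma_j>0$. Sharpness was shown after Eq. (11). ∎

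### G. Proofs of Theorems 3 and 4

In this section, constants depend only on $\alpha$, $a$ and $d$.

**The lower bound in Eq. (8).** Jensen's inequality, applied in each coordinate in turn, gives

$$\mathbb E_A\varphi(\mathbf 1_B)\le\varphi((1-x)\mathbf 1)=(1-x)^\beta\varphi(\mathbf 1).$$

Averaging over $\boldsymbol s$ proves the bound.

**The upper bound in Eq. (8).** The information in $d$ outputs lies between the largest single-output information and the sum of all of them. Each output is a scalar channel, and $\sum_e|G_{ej}|^\alpha\ge|g_j|^\alpha=q_j$. For any matrix with $d$ rows, it follows that

$$\kappa d^{-\beta}\Big(\sum_j|g_j|^\alpha\Big)^\beta\le\Phi[G]\le\kappa d\Big(\sum_j|g_j|^\alpha\Big)^\beta.\tag{25}$$

Next, split the observation noise into independent parts of variances $1-\eta$ and $\eta$. Observing $GR$ and $G'R$ separately, with these two noises, is at least as informative as observing their sum. Equation (22) gives

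$$\Phi[G+G']\le(1-\eta)^{-1/(2w)}\Phi[G]+\eta^{-1/(2w)}\Phi[G'].\tag{26}$$

By homogeneity, we may assume $q=1$. For $\eta\le1/2$, choose an $\eta$-net of $n_\eta$ points on the unit sphere of $\mathbb R^d$. Replace the direction of each $g_j$ by a nearest net point, keeping its length. By Eqs. (25) and (26), this changes every $\varphi(\mathbf 1_B)$ by at most $C(\eta+\eta^{1/(2w)})$.

Columns with the same direction can now be merged, by stability. The new rate is $\tilde\varphi(z_B)$, where $\tilde\varphi$ is the function of Sec. F for the net vectors, and $z_B$ lists the total weight $\sum q_j$ of $B$ in each direction. Equations (24) and (25) give

$$|\tilde\varphi(z)-\tilde\varphi(z')|\le\kappa d\,\|z-z'\|_1^\beta.$$

The vector $z_B$ has mean $(1-x)z_{\{1,\dots,l\}}$, and its coordinate variances sum to at most $\max_jq_j$. Its expected $\ell^1$ distance from its mean is thus at most $(n_\eta\max_jq_j)^{1/2}$. Using Eq. (23) and restoring $q$, we obtain

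$$\big|\mathbb E_A\varphi(\mathbf 1_B)-(1-x)^\beta\varphi(\mathbf 1)\big|\le Cq^\beta\Big[\eta+\eta^{1/(2w)}+\big(n_\eta\max_jq_j/q\big)^{\beta/2}\Big].$$

Average over $\boldsymbol s$, and divide by $\Gamma\ge\kappa d^{-\beta}\,\mathbb Eq^\beta$. Jensen's inequality proves Eq. (8) with

$$\omega(\rho)=C\inf_{0<\eta\le1/2}\Big[\eta+\eta^{1/(2w)}+(n_\eta\rho)^{\beta/2}\Big].$$

**The limiting ratio.** Equations (7) and (8) give, for every $x\in(0,1)$,

$$\beta\le\frac{\sum_j\Gamma_j}{\Gamma}\le\frac{\mathbb E_A\Gamma_A}{x\Gamma}\le\frac{1-(1-x)^\beta+\omega(\rho)}{x}.$$

Letting $\rho\to0$ and then $x\to0$ completes the proof of Theorem 3. ∎

**The spectrum.** Since $0<\beta<1$, there is $c_\beta>0$ with $y^\beta=c_\beta\int_0^\infty(1-e^{-ty})t^{-1-\beta}dt$ for all $y\ge0$. For binary events, Eqs. (5) and (6) then give

$$m_D=\kappa c_\beta\,\mathbb E\int_0^\infty\prod_{j\in D}(1-e^{-tq_j})\prod_{j\notin D}e^{-tq_j}\,\frac{dt}{t^{1+\beta}}\ \ge0.$$

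Indeed, summing the products over nonempty $D\subseteq A$ gives $e^{-t\sum_{j\in B}q_j}-e^{-tq}$, which recovers $\Gamma_A$.

The numbers $\Gamma^{-1}\sum_{|D|=n}m_D$ therefore form a probability distribution on $n\ge1$. Its generating function is $\mathbb E_A\Gamma_A/\Gamma$, which tends to $1-(1-x)^\beta$ by Theorem 3. The continuity theorem for probability generating functions gives Eq. (9). ∎

## References

[1] J. L. Kelly, A new interpretation of information rate, Bell Syst. Tech. J. **35**, 917 (1956).

[2] J. T. Kemp, A. G. Kline and L. M. A. Bettencourt, Information synergy maximizes the growth rate of heterogeneous groups, arXiv:2307.01380.

[3] E. Schneidman, W. Bialek and M. J. Berry, Synergy, redundancy, and independence in population codes, J. Neurosci. **23**, 11539 (2003).

[4] K. He, F. Sandomirskiy and O. Tamuz, Private private information, arXiv:2112.14356.

[5] H. H. Permuter, Y.-H. Kim and T. Weissman, Interpretations of directed information in portfolio theory, data compression, and hypothesis testing, IEEE Trans. Inf. Theory **57**, 3248 (2011).

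[6] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes* (Holden-Day, 1964).

[7] M. Reinhardt, A. J. Tjalma, A.-L. Moor, C. Zechner and P. R. ten Wolde, Mutual information rate: linear noise approximation and exact computation, arXiv:2508.21220.

[8] M. S. Pinsker, V. V. Prelov and E. C. van der Meulen, Information rate in memoryless channels for a slowly varying Markov signal, Probl. Inf. Transm. **36**, 220 (2000).

[9] Y. Peres and A. Quas, Entropy rate for hidden Markov chains with rare transitions, arXiv:1012.2086, Theorem 1.

[10] B. S. Clarke and A. R. Barron, Information-theoretic asymptotics of Bayes methods, IEEE Trans. Inf. Theory **36**, 453 (1990).

[11] W. Bialek, I. Nemenman and N. Tishby, Predictability, complexity, and learning, Neural Comput. **13**, 2409 (2001).

[12] M. Sibuya, Generalized hypergeometric, digamma and trigamma distributions, Ann. Inst. Stat. Math. **31**, 373 (1979).

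[13] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes* (Chapman & Hall, 1994), Chs. 3 and 11; M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Ch. 9.

[14] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations* (Wiley, 1997), Lemma 1.4.3.

[15] I. Daubechies, Orthonormal bases of compactly supported wavelets, Commun. Pure Appl. Math. **41**, 909 (1988).

[16] S. Dereich and M. Scheutzow, High resolution quantization and entropy coding for fractional Brownian motion, Electron. J. Probab. **11**, 700 (2006); H. Luschgy and G. Pagès, Functional quantization rate and mean regularity of processes with an application to Lévy processes, Ann. Appl. Probab. **18**, 427 (2008).

[17] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory* (Springer, 1986).

[18] V. A. Kaimanovich and A. M. Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. **11**, 457 (1983); M. Madiman, On the entropy of sums, Proc. IEEE Information Theory Workshop (2008).
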